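# Empirical Risk Minimization with a Convex Subsample: $\sqrt{F_*/(n-m)}$-type of Risk Bounds without Individual Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The best risk bounds for empirical risk minimization (ERM) in stochastic convex optimization require every random function to be convex. We ask what can be inferred when the random functions are nonconvex but their empirical average turns out to be convex. The answer depends on how many samples are *left out* of that average. Suppose the random functions are nonnegative and smooth, ERM uses $n$ samples, and the average of the first $m\ge n/2$ is convex. First, we prove an $\widetilde O\big(d/(n-m)+\sqrt{F_*/(n-m)}\big)$ risk bound, where $d$ is the dimension and $F_*$ is the minimal risk. A convex half sample therefore recovers the rate known under individual convexity, with no convexity assumption on the distribution. Second, if the expected function is strongly convex with condition number $\kappa$, a convex half sample reduces the sample size needed for the $O(1/n^2)$-type bound of Zhang, Yang and Jin from $\widetilde O(\kappa^2d)$ to $\widetilde O(\kappa d)$. Third, we show that the optimal high-probability rate is $\sqrt{F_*\min\{1/(n-m),\,d/n\}}$, up to logarithms, when $nF_*\ge d^3$. In particular, convexity of the full empirical function gives no improvement in the worst case. Finally, we show that the factor $1/\sqrt{n-m}$ is necessary, up to $\sqrt{\log(n/(n-m))}$, even at constant confidence and for strictly convex empirical functions.

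**Keywords:** Empirical Risk Minimization, Nonconvex Losses, Excess Risk, Lower Bounds

## 1. Introduction

Consider the stochastic optimization problem
$$
\min_{w\in\mathcal W}\ F(w)=\mathrm E_{f\sim\mathbb P}[f(w)]
$$
over a convex set $\mathcal W\subset\mathbb R^d$, with minimizer $w_*$ and minimal risk $F_*$. Given independent samples $f_1,\dots,f_n$, write
$$
\widehat F_t=\frac1t\sum_{i=1}^tf_i,\qquad \widehat F_t^*=\min_{w\in\mathcal W}\widehat F_t(w).
$$
ERM returns a minimizer $\widehat w$ of $\widehat F_n$, and its excess risk is $F(\widehat w)-F_*$.

Zhang, Yang and Jin (2017) study this problem for nonnegative smooth functions under two kinds of convexity. If every $f$ is convex, they obtain an $\widetilde O(d/n+\sqrt{F_*/n})$ bound, where $\widetilde O$ hides constants and logarithms. If only $F$ and the empirical function $\widehat F_n$ are convex, their bound is $\widetilde O(\sqrt{d/n})$. When $F$ is $\lambda$-strongly convex, they obtain an $O(1/[\lambda n^2]+\kappa F_*/n)$ bound in both cases, but the required sample size grows from about $\kappa d$ to about $\kappa^2d$.

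Convexity of the empirical function is an unusual hypothesis. If it holds almost surely, then $f$ is almost surely convex, since all $n$ samples can fall arbitrarily close to any one function in the support of $\mathbb P$. It is therefore a weaker condition only when read as an *event*, which can be observed from the data. Moreover, Zhang et al. use it only to obtain the first-order optimality condition at $\widehat w$, which holds without convexity. This leaves a basic question.

> What does an observed convex empirical function tell us about the risk of ERM?

To answer it, we let convexity be observed on the first $m$ samples and put $k=n-m$. ERM always uses all $n$ samples. Table 1 compares our results with earlier ones.

**Table 1.** Excess risk of ERM for nonnegative smooth functions. In the last three rows $F$ is strongly convex and $\Delta=1/(\lambda n^2)+\kappa F_*/n$.

| Result | Convex functions | Excess risk |
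|---|---|---|
| Zhang et al., Theorem 1 | every $f$ | $\widetilde O(d/n+\sqrt{F_*/n})$ |
| Zhang et al., Theorem 7 | $F,\ \widehat F_n$ | $\widetilde O(\sqrt{d/n})$ |
| Covering argument | none | $\widetilde O(d/n+\sqrt{F_*d/n})$ |
| **Theorem 1** | $\widehat F_m$ | $\widetilde O(d/k+\sqrt{F_*/k})$ |
| **Theorem 3** | $F,\ \widehat F_m,\dots,\widehat F_n$ | $\Omega(\sqrt{F_*\min\{1/k,d/n\}})$ with probability $\Omega(n^{-2})$ |
| **Theorem 4** | $F,\ \widehat F_m,\ \widehat F_n$ | $\Omega(1/\sqrt{k\log(n/k)})$ with probability $0.9$ |
| Zhang et al., Theorem 3 | every $f$ | $O(\Delta)$ if $n=\widetilde\Omega(\kappa d)$ |
| Zhang et al., Theorem 5 | $\widehat F_n$ | $O(\Delta)$ if $n=\widetilde\Omega(\kappa^2d)$ |
| **Theorem 2** | $\widehat F_{\lceil n/2\rceil},\ \widehat F_n$ | $O(\Delta)$ if $n=\widetilde\Omega(\kappa d)$ |

The main conclusions are the following.

- A convex half sample can replace individual convexity. It removes the factor $\sqrt d$ from the leading term of the risk (Theorem 1) and a factor $\kappa$ from the sample size (Theorem 2).
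- A convex full sample cannot. As $k$ decreases, the leading term grows like $\sqrt{F_*/k}$ until, at $k\approx n/d$, it reaches the rate that holds with no convexity at all (Theorem 3).
- The dependence on $k$ persists when the empirical minimizer is unique and we only ask for constant confidence (Theorem 4).

## 2. Related Work

### 2.1 ERM with Convex Random Functions

Shalev-Shwartz et al. (2009) prove an $\widetilde O(\sqrt{d/n})$ bound and show that ERM can fail in high dimension. Feldman (2016) proves an $\Omega(d/n)$ lower bound by placing convex functions on disjoint spherical caps, a device that we reuse in Theorem 3. Carmon, Livni and Yehudayoff (2023) obtain the matching $\widetilde O(d/n+1/\sqrt n)$ bound without smoothness. Burla and Livni (2026) show that even a unique empirical minimizer can fail in linear dimension. Liu et al. (2018) extend the analysis of Zhang et al. (2017) to error bound conditions, and Zhu et al. (2024) give dimension-free $\widetilde O(1/n^2)$-type bounds for strongly convex random functions.

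The $d/n$ terms of Zhang et al. and Carmon et al. rely on the Bregman divergence of each sample being nonnegative, so that its mean controls its variance. This is unavailable in our setting.

### 2.2 ERM with Nonconvex Random Functions

When only $F$ is convex, stochastic gradient descent still has an $O(1/\sqrt n)$ rate, whereas regularized ERM can fail for every regularizer (Kale et al., 2021). Uniform convergence of gradients gives fast rates under population curvature (Mei et al., 2018; Xu and Zeevi, 2020), and the sample size required in the latter work is again of order $\kappa^2d$. Gonen and Shalev-Shwartz (2017) impose a condition on the empirical function, as we do. Their bounds depend on its strict saddle parameters, and so need a positive amount of curvature. We are not aware of an earlier bound that extracts a faster rate from plain convexity of an empirical function.

### 2.3 Training Loss and Generalization

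Our main tool bounds the risk by the growth of the minimal training loss with the sample size. Relations of this type underlie information criteria (Akaike, 1973; Watanabe, 2010) and the slope heuristics (Arlot and Massart, 2009). We need a high-probability version for arbitrary bounded losses. Its proof uses the potential function of exponential weights (Cesa-Bianchi and Lugosi, 2006), together with a forward and a backward martingale. Pairing such martingales is familiar from Lyons and Zheng (1988), and the backward one is the martingale of sampling without replacement (Serfling, 1974).

## 3. Faster Rates from Empirical Convexity

We state the assumptions, then the upper bounds, and then the lower bounds. The letters $c$ and $C$ denote positive universal constants that may change from line to line. For $0<\delta<1$ we write $\ell=\log(2/\delta)$.

### 3.1 Assumptions

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, and $\|w\|\le R$ on $\mathcal W$.

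**Assumption 2.** Almost surely, for all $w,w'\in\mathcal W$,
$$
\|\nabla f(w)-\nabla f(w')\|\le L\|w-w'\|,\qquad \|\nabla f(w)\|^2\le 2Lf(w).
$$

**Assumption 3.** Almost surely $f\le B$ on $\mathcal W$, where $B\ge LR^2$.

**Assumption 4.** The function $F$ is $\lambda$-strongly convex on $\mathcal W$. We put $\kappa=L/\lambda\ge1$.

**Remark 1.** The second inequality in Assumption 2 is the usual self-bounding property (Srebro et al., 2010). It holds whenever $f$ is nonnegative and $L$-smooth on $\mathbb R^d$.

Let $M$ be an almost sure bound on $\|\nabla f(w_*)\|$, as in Zhang et al. (2017). Then Assumption 3 can be arranged with $B=O(LR^2+M^2/L)$. Put $G=M+2LR$ and $b=2RG+G^2/(2L)$, and subtract $(f(w_*)-b)_+$ from $f$. A function that is actually shifted remains at least $G^2/(2L)$, so Assumption 2 is preserved. Minimizers, convexity and excess risks are unchanged, and $F_*$ does not increase.

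### 3.2 Risk Bounds

Our first theorem assumes no convexity of $f$ or of $F$.

**Theorem 1.** *Fix $n/2\le m<n$ and let $k=n-m$. Under Assumptions 1–3, the following holds with probability at least $1-\delta$. If $\widehat F_m$ is convex, then every minimizer $\widehat w$ of $\widehat F_n$ satisfies*
$$
F(\widehat w)-F_*\le C\left(\frac{B(d\log(3n)+\ell)}{k}+\sqrt{\frac{BF_*\ell}{k}}\right).
$$

**Remark 2.** The theorem bounds the probability that $\widehat F_m$ is convex and the risk is nevertheless large. The probability of convexity need not be known. If it is at least $1-p$, the risk bound holds with probability at least $1-\delta-p$. Taking $m=\lceil n/2\rceil$ gives $\widetilde O(d/n+\sqrt{F_*/n})$, and individual convexity is the special case $p=0$.

For comparison, the standard bound without convexity, derived in Section 4.2, is
$$
F(\widehat w)-F_*\le C\left(\frac{BD}{n}+\sqrt{\frac{BF_*D}{n}}\right),\qquad D=d\log(3n)+\ell. \tag{1}
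$$

We next add strong convexity of the expected function.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold, $m=\lceil n/2\rceil$, and*
$$
n\ge C\kappa\,(d\log(2\kappa)+\ell). \tag{2}
$$
*With probability at least $1-\delta$, if $\widehat F_m$ and $\widehat F_n$ are convex, then every minimizer $\widehat w$ of $\widehat F_n$ satisfies*
$$
F(\widehat w)-F_*\le C\left(\frac{M^2\ell^2}{\lambda n^2}+\frac{\kappa F_*\ell}{n}\right).
$$

**Remark 3.** Zhang et al. (2017, Remark 6) note that dropping individual convexity costs a factor $\kappa$ in their sample size. Theorem 2 recovers that factor from one additional observed event.

### 3.3 Lower Bounds

One might expect convexity of $\widehat F_n$ to be the most useful observation, since this is the function being minimized. The next theorem shows otherwise. We allow $k=0$, with $1/0=\infty$.

**Theorem 3.** *Let $2560\le d\le n$, $0\le k\le n/2$ and $m=n-k$. Let $0<p\le1/4$ with $np$ an integer. There is a problem satisfying Assumptions 1–3 with $R=1$ and $L=B=2$, in which $F$ is convex, $F_*=p$, and the following hold.*

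1. *With probability at least $0.99$, all of $\widehat F_m,\dots,\widehat F_n$ are convex.*
2. *With probability at least $c/n^2$, all of them are convex and some minimizer $\widehat w$ of $\widehat F_n$ satisfies*
$$
F(\widehat w)-F_*\ge c\sqrt{F_*\min\{1/k,\ d/n\}}.
$$

**Remark 4.** Let $\delta$ be a small constant times $n^{-2}$, so that $\ell=O(\log n)$, and suppose $nF_*\ge d^3$. Then (1) matches Theorem 3 for $k\le n/d$, and Theorem 1 matches it for $k\ge n/d$. In this regime the optimal bound is therefore
$$
\widetilde\Theta\Big(\sqrt{F_*\min\{1/k,\ d/n\}}\Big)\qquad\text{for all }0\le k\le n/2.
$$
The case $k=0$ shows that Theorem 7 of Zhang et al. (2017), read as a high-probability bound on the event that $\widehat F_n$ is convex, is tight up to logarithms.

Theorem 3 relies on a rare tie between a good and a bad minimizer. Our last result needs neither a tie nor a rare event.

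**Theorem 4.** *There are universal constants $\gamma_0,R,L,B>0$ with the following property. For each $0<\gamma\le\gamma_0$ there are $d$ and $n_0$ such that, for every $n\ge n_0$ and $m=n-\lfloor\gamma n\rfloor$, some problem satisfying Assumptions 1–3 has convex $F$ and behaves as follows. With probability at least $0.9$, both $\widehat F_m$ and $\widehat F_n$ are strictly convex, and the unique empirical minimizer satisfies*
$$
F(\widehat w)-F_*\ge\frac{c}{\sqrt{\gamma n\log(1/\gamma)}}.
$$

**Remark 5.** For these problems Theorem 1 gives $O(1/\sqrt{\gamma n})$ at constant confidence once $n$ is large, so it is sharp up to $\sqrt{\log(1/\gamma)}$. Since $\gamma$ is arbitrary, strict convexity of $\widehat F_n$ cannot imply any bound of the form $C/\sqrt n+C(d)\log n/n$. The dimension in our construction is $\exp(O(\gamma^{-3}\log(1/\gamma)))$.

## 4. Analysis

This section proves Theorems 1–3. Theorem 4 is proved in the appendices. We combine only a bounded number of events of probability $1-\delta$, and rescaling $\delta$ affects only the constants.

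### 4.1 The Key Idea

If ERM overfits, its minimal training loss must increase as samples are added. The first lemma makes this precise for arbitrary bounded losses. The size of the class enters only through $(\log N)/k$, with no square root.

**Lemma 1.** *Let $g_1,\dots,g_n$ be i.i.d. random functions on a set $\mathcal N$ of size $N$, with mean $G$. Suppose $|g_i(w)|\le b$ and $\mathrm E[g_i(w)^2]\le v$ for all $w$. Let $n/2\le m<n$, $k=n-m$, $\widehat G_t=t^{-1}\sum_{i\le t}g_i$ and $a=\min_{\mathcal N}\widehat G_m$. With probability at least $1-\delta$, for all $w\in\mathcal N$,*
$$
G(w)\le a+\frac{4n}{k}\big(\widehat G_n(w)-a\big)+C\left(\sqrt{\frac{v\ell}{k}}+\frac{b(\log N+\ell)}{k}\right).
$$

Convexity limits this increase. If $\widehat F_m$ is convex, it lies above its tangent plane at $\widehat w$, and deleting $k$ random samples barely changes that plane.

**Lemma 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, if $\widehat F_m$ is convex then*
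$$
\frac nk\big(\widehat F_n^*-\widehat F_m^*\big)\le C\left(\sqrt{\frac{BF_*\ell}{k}}+\frac{B\ell}{k}\right).
$$

### 4.2 Proof of Theorem 1

Let $\mathcal N_0\subset\mathcal W$ consist of $w_*$ and an $(R/n)$-net of size at most $(3n)^d$. Each $f$ is $\sqrt{2LB}$-Lipschitz, so moving to a nearest point of $\mathcal N_0$ changes its value by at most $2B/n$.

Since $\mathrm E[f(w)^2]\le BF(w)$, Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$
|\widehat F_n(w)-F(w)|\le C\Big(\sqrt{BF(w)D/n}+BD/n\Big)\qquad\text{for all }w\in\mathcal N_0.
$$
Let $\widetilde w\in\mathcal N_0$ be nearest to $\widehat w$. Then $\widehat F_n(\widetilde w)\le\widehat F_n(w_*)+2B/n$. Applying the last display at $\widetilde w$ and $w_*$, and solving the resulting quadratic inequality, proves (1) for both $\widetilde w$ and $\widehat w$. In particular, for a suitable universal $C_0$, the point $\widetilde w$ belongs to the deterministic set
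$$
\mathcal N=\{w\in\mathcal N_0:\ F(w)\le2F_*+C_0BD/n\}.
$$

Apply Lemma 1 on $\mathcal N$ with $g_i=f_i$, $b=B$ and $v=B(2F_*+C_0BD/n)$. We have
$$
\widehat F_m^*\le a\le\widehat F_m(w_*),\qquad \widehat F_n(\widetilde w)\le\widehat F_n^*+2B/n,\qquad \sqrt{D\ell/(nk)}\le D/k.
$$
It follows that
$$
F(\widehat w)\le\widehat F_m(w_*)+\frac{4n}{k}\big(\widehat F_n^*-\widehat F_m^*\big)+C\left(\sqrt{\frac{BF_*\ell}{k}}+\frac{BD}{k}\right).
$$
By Bernstein's inequality and $m\ge k$, with probability at least $1-\delta$ the first term is at most $F_*+C(\sqrt{BF_*\ell/k}+B\ell/k)$. Lemma 2 bounds the second term. ∎

### 4.3 Proof of Lemma 1

Put $\beta=1/(2b)$. For $U:\mathcal N\to\mathbb R$, define
$$
\Phi(U)=-\frac1\beta\log\sum_{w}e^{-\beta U(w)},
$$
and let $\pi_U$ be the probability vector proportional to $e^{-\beta U}$. We write $\pi[g]=\sum_w\pi(w)g(w)$. Note that
$$
\min U-2b\log N\le\Phi(U)\le\min U. \tag{3}
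$$

**Lemma 3.** *For all $U$ and $g$, we have $\Phi(U+g)-\Phi(U)\ge\pi_{U+g}[g]$. If $|g|\le b$, then also*
$$
\Phi(U+g)-\Phi(U)\ge\tfrac14\pi_U[g]+\tfrac34\pi_{U+g}[g].
$$

*Proof.* Let $\varphi(s)=\Phi(U+sg)$. Then $\varphi'(s)=\pi_{U+sg}[g]$, and $V(s)=-\varphi''(s)$ is $\beta$ times the variance of $g$ under $\pi_{U+sg}$. The first claim follows from concavity of $\varphi$.

If $|g|\le b$, the third central moment of $g$ is at most $2b$ times its variance in absolute value. Hence $|V'|\le V$. Thus $V(s)\ge V(1/4)e^{1/4-s}$ for $s\ge1/4$, and the reverse inequality holds for $s\le1/4$. Integrating by parts,
$$
\varphi(1)-\varphi(0)-\tfrac14\varphi'(0)-\tfrac34\varphi'(1)
=\int_0^1\big(s-\tfrac14\big)V(s)\,ds
\ge V(\tfrac14)\,e^{1/4}\Big(\frac34-\frac7{4e}\Big)\ge0.\qquad∎
$$

For $m\le t\le n$, set
$$
U_t=\sum_{i\le t}g_i-\frac{t-m}{4}\,G.
$$
For $t>m$, let $\pi_t=\pi_{U_t}$ and $\pi_t'=\pi_{U_t-g_t}$. We pass from $U_{t-1}$ to $U_t$ by first adding $-G/4$ and then adding $g_t$. The two parts of Lemma 3 give
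$$
\Phi(U_t)-\Phi(U_{t-1})\ge\tfrac14\pi_t'[g_t-G]+\tfrac34\pi_t[g_t]. \tag{4}
$$
Define
$$
X=\sum_{t=m+1}^n\pi_t'[g_t-G],\qquad Y=\sum_{t=m+1}^n\pi_t[g_t-\widehat G_m].
$$
Sum (4) over $t$, and use (3) and $\pi_t[\widehat G_m]\ge a$. For every $w$ we obtain
$$
n\widehat G_n(w)-\frac k4G(w)\ge ma-2b\log N+\frac{3k}4a+\frac14X+\frac34Y,
$$
which rearranges to
$$
G(w)\le a+\frac{4n}k\big(\widehat G_n(w)-a\big)+\frac{8b\log N-X-3Y}{k}. \tag{5}
$$

It remains to bound the two scalars $X$ and $Y$. We use Bernstein's inequality for martingales (Freedman, 1975): a sum of $k$ martingale differences, each bounded by $b'$ and of conditional variance at most $\sigma^2$, has absolute value at most $C(\sigma\sqrt{k\ell}+b'\ell)$ with probability at least $1-\delta$.

**The forward martingale.** The vector $\pi_t'$ depends only on $g_1,\dots,g_{t-1}$. So the terms of $X$ are martingale differences, bounded by $2b$ and of conditional variance at most $v$. With probability at least $1-\delta$,
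$$
|X|\le C(\sqrt{kv\ell}+b\ell).
$$

**The backward martingale.** The identity $\widehat G_s-\widehat G_{s-1}=(g_s-\widehat G_s)/(s-1)$ gives
$$
Y=\sum_{s=m+1}^n\rho_s[g_s-\widehat G_s],\qquad \rho_s=\pi_s+\frac1{s-1}\sum_{t=s}^n\pi_t.
$$
The vector $\rho_s$ is nonnegative and has total mass $n/(s-1)\le2$.

Let $\mathcal G_s$ be generated by the multiset $\{g_1,\dots,g_s\}$ and by $g_{s+1},\dots,g_n$. These $\sigma$-fields increase as $s$ decreases. Both $\rho_s$ and $\widehat G_s$ are $\mathcal G_s$-measurable. The function $g_s$ is $\mathcal G_{s-1}$-measurable and, given $\mathcal G_s$, is uniform on the multiset. So the terms of $Y$, read from $s=n$ downward, are martingale differences bounded by $4b$. Their conditional variances are at most
$$
4\max_w\frac1s\sum_{i\le s}g_i(w)^2\le8\widehat v,\qquad\text{where }\ \widehat v=\max_w\frac1n\sum_{i\le n}g_i(w)^2.
$$
Since $\widehat v$ is $\mathcal G_n$-measurable, we may condition on $\mathcal G_n$. This gives $|Y|\le C(\sqrt{k\widehat v\ell}+b\ell)$ with probability at least $1-\delta$.

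Finally, Bernstein's inequality and a union bound give $\widehat v\le2v+Cb^2(\log N+\ell)/n$ with probability at least $1-\delta$. Since $k\le n$,
$$
|X|+3|Y|\le C\big(\sqrt{kv\ell}+b(\log N+\ell)\big).
$$
Substituting this into (5) proves the lemma. ∎

### 4.4 Proof of Lemma 2

We use the following vector Bernstein inequality (Smale and Zhou, 2007, Lemma 2). If $\xi_1,\dots,\xi_k$ are i.i.d. in a Hilbert space, $\|\xi_i\|\le b$ and $\mathrm E\|\xi_i\|^2\le\sigma^2$, then with probability at least $1-\delta$,
$$
\Big\|\sum_{i\le k}(\xi_i-\mathrm E\xi_i)\Big\|\le C(\sigma\sqrt{k\ell}+b\ell). \tag{6}
$$
The same bound holds for sampling without replacement. Indeed, integrating (6) bounds the $L^p$ norm of its left side by $C(\sigma\sqrt{kp}+bp)$ for $p\ge1$. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for the vector case). Markov's inequality with $p=\max\{1,\ell\}$ then recovers (6).

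Let $\bar w$ be the lexicographically first minimizer of $\widehat F_n$. It depends only on the multiset of samples. Define
$$
\xi_i=\big(f_i(\bar w),\ 2R\,\nabla f_i(\bar w)\big)\in\mathbb R^{d+1},\qquad \bar\xi_t=\frac1t\sum_{i\le t}\xi_i.
$$
Assumptions 2 and 3 give $\|\xi_i\|^2\le9Bf_i(\bar w)\le9B^2$.

Because $\mathcal W$ is convex, $\langle\nabla\widehat F_n(\bar w),w-\bar w\rangle\ge0$ for all $w\in\mathcal W$. If $\widehat F_m$ is convex, it follows that
$$
\widehat F_m(w)\ge\widehat F_m(\bar w)+\langle\nabla\widehat F_m(\bar w),w-\bar w\rangle\ge\widehat F_n^*-\sqrt2\,\|\bar\xi_m-\bar\xi_n\|.
$$
Now $m(\bar\xi_n-\bar\xi_m)=\sum_{i>m}(\xi_i-\bar\xi_n)$. Given the multiset of samples, this is a centered sum of $k$ draws without replacement. Applying (6) with $b=3B$ and $\sigma^2=9B\widehat F_n^*$ yields
$$
\widehat F_n^*-\widehat F_m^*\le\frac Cm\Big(\sqrt{kB\widehat F_n^*\ell}+B\ell\Big).
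$$
With probability at least $1-\delta$, we also have $\widehat F_n^*\le\widehat F_n(w_*)\le2F_*+CB\ell/n$. Since $n\le2m$, the lemma follows. ∎

### 4.5 Proof of Theorem 2

Let $C_1$ be a large universal constant, and fix
$$
\rho>C_1\left(\frac{M^2\ell^2}{\lambda n^2}+\frac{\kappa F_*\ell}{n}\right). \tag{7}
$$
It suffices to prove the theorem with $\rho$ as the bound, and then let $\rho$ decrease to the right side of (7).

Let $S=\{w\in\mathcal W:F(w)-F_*=\rho\}$. If $S$ is empty, every point has excess risk below $\rho$ and we are done. By strong convexity, $S$ lies within distance $r=\sqrt{2\rho/\lambda}$ of $w_*$. Define
$$
g_i(w)=f_i(w)-f_i(w_*)-\langle\nabla f_i(w_*)-\nabla F(w_*),\,w-w_*\rangle,
$$
whose mean is $G=F-F_*$.

The function $g_i-G$ is $2L$-smooth, and it vanishes together with its gradient at $w_*$. Within distance $r$ of $w_*$ it is therefore $2Lr$-Lipschitz and bounded in absolute value by $Lr^2=2\kappa\rho$. In particular, $|g_i|\le3\kappa\rho$ on $S$.

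By Assumption 2, $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. So for $w\in S$,
$$
(f(w)-f(w_*))^2\le Lr^2(f(w)+f(w_*)).
$$
Together with $\mathrm E\|\nabla f(w_*)\|^2\le2LF_*$, this gives $\mathrm E[g_i(w)^2]\le4\kappa\rho(4F_*+\rho)$.

Let $\mathcal N$ consist of $w_*$ and an $r/(192\kappa)$-net of $S$ contained in $S$, chosen so that $\log N\le Cd\log(2\kappa)$. If $\widehat F_m$ is convex, then
$$
\widehat G_m(w)\ge\langle\nabla F(w_*),w-w_*\rangle\ge0=\widehat G_m(w_*),
$$
so $a=0$ in Lemma 1. Since $k\ge n/3$, that lemma gives, for all $w\in\mathcal N\cap S$,
$$
\rho\le\frac{4n}k\widehat G_n(w)+C\sqrt{\frac{\kappa\rho(F_*+\rho)\ell}{n}}+\frac{C\kappa\rho(\log N+\ell)}{n}
\overset{(2),(7)}{\le}\frac{4n}k\widehat G_n(w)+\frac\rho2.
$$
Thus $\widehat G_n\ge\rho/24$ on $\mathcal N\cap S$. Passing to all of $S$ costs at most $2Lr^2/(192\kappa)=\rho/48$.

By (6) and (7), with probability at least $1-\delta$,
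$$
r\,\|\nabla\widehat F_n(w_*)-\nabla F(w_*)\|\le Cr\Big(M\ell/n+\sqrt{LF_*\ell/n}\Big)<\rho/48.
$$
Hence $\widehat F_n(w)>\widehat F_n(w_*)$ for all $w\in S$. If $F(\widehat w)-F_*>\rho$, the segment from $w_*$ to $\widehat w$ meets $S$. But convexity of $\widehat F_n$ gives $\widehat F_n\le\widehat F_n(w_*)$ on that segment, a contradiction. ∎

### 4.6 Proof of Theorem 3

Put $I=\min\{5/k,\ d/(256n)\}$, so that $5\le mI\le d/256$. Choose $\varepsilon\in(0,1-p)$ with
$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p+\varepsilon)\big)=I.
$$
Then $\varepsilon\ge\sqrt{pI/2}$. This is immediate if $\varepsilon>1/4$. Otherwise it follows from $I\le\varepsilon^2/[(p+\varepsilon)(1-p-\varepsilon)]\le2\varepsilon^2/p$.

Let $N=\lfloor e^{mI}/100\rfloor$, so that $N\ge e^{mI}/200$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/8$ with probability at most $e^{-d/128}$. Hence there is a set $\mathcal V$ of $N$ unit vectors with pairwise inner products at most $1/8$.

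Let $\mathcal W$ be the unit ball and $\phi_v(w)=(\langle v,w\rangle-3/4)_+^2$. Since $\|v+v'\|\le3/2$ for distinct $v,v'\in\mathcal V$, at most one $\phi_v$ is positive at any point of $\mathcal W$. Define
$$
f(w)=p+\sum_{v\in\mathcal V}(Z_v-p)\phi_v(w),\qquad Z_v\sim\mathrm{Ber}(p+\varepsilon)\ \text{independent}.
$$
This function is $2$-smooth and satisfies $15p/16\le f\le2$. Where $\phi_v>0$, we have $\|\nabla f\|^2=4(Z_v-p)^2\phi_v\le4f$. So Assumptions 1–3 hold. The expected function $F=p+\varepsilon\sum_v\phi_v$ is convex, with $F_*=p$.

Let $S_t(v)=\sum_{i\le t}(Z_{i,v}-p)$, so that
$$
\widehat F_t=p+\frac1t\sum_vS_t(v)\phi_v.
$$
There is an $\eta>0$ with $\mathrm Ee^{-\eta(Z_v-p)}=e^{-I}$. The maximal inequality for the supermartingale $e^{-\eta S_t(v)}$ gives
$$
\Pr\big[S_t(v)\le0\text{ for some }t\ge m\big]\le e^{-mI}. \tag{8}
$$
A union bound over $\mathcal V$ proves the first claim.

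For the second claim, the standard binomial estimate gives $\Pr[S_n(v)=0]\ge e^{-nI}/(n+1)$. Every sequence with sum zero has a cyclic shift whose partial sums are all nonnegative. Therefore
$$
\Pr\big[S_n(v)=0\text{ and }S_t(v)\ge0\text{ for all }t\le n\big]\ge\frac{e^{-nI}}{n(n+1)}.
$$
Let $E_v$ be the event that this happens and that $S_t(v')>0$ for all $v'\ne v$ and $m\le t\le n$. The events $E_v$ are disjoint. By independence and (8), their union has probability at least
$$
\frac{0.99\,Ne^{-nI}}{n(n+1)}\ge\frac{0.99\,e^{-kI}}{200\,n(n+1)}\ge\frac c{n^2}.
$$
On $E_v$, the functions $\widehat F_m,\dots,\widehat F_n$ are convex and $\widehat F_n\ge p=\widehat F_n(v)$. So $v$ is an empirical minimizer, and its excess risk is $\varepsilon/16\ge\sqrt{pI/2}/16$. ∎

## 5. Conclusions and Future Work

A convex empirical function improves the risk of ERM by an amount determined by the number $k$ of samples outside it. The leading term is $\sqrt{F_*/k}$ until it reaches the nonconvex rate. Observing convexity on half of the sample gives the rates known under individual convexity, while observing it on the whole sample does not.

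Three questions remain.

1. We have not determined the optimal form of the term $d/k$ in Theorem 1 when $k\ll n$.
2. For $m=n$ and constant confidence, Theorem 4 shows that the coefficient of $1/\sqrt n$ is unbounded as $d$ grows. Its order of growth is unknown.
3. Testing convexity is computationally hard in general. Theorem 1 uses only one tangent plane of $\widehat F_m$, and it would be useful to identify models in which this weaker condition can be verified efficiently.

## Appendix A. Proof of Theorem 4

A point of the domain will be a probability distribution on a sphere, viewed at several resolutions. The expected function favors distributions that are spread out. The sample determines a random direction, along which the noise almost cancels the cost of concentrating. A small additional term then makes ERM concentrate, without destroying convexity.

Throughout, $\gamma$ is below a sufficiently small universal constant. Set
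$$
c_1=256^{-3}/72,\qquad q=\lceil\gamma^{-3}\rceil,\qquad s=1+3\gamma,\qquad K=15\sqrt{\log(1/\gamma)}.
$$
Let $r=2^J$ be the largest power of two with $r^2\le c_1/(50\gamma)$. For $0\le j\le J$, put
$$
r_j=2^j,\qquad \mu_j=(rr_j)^{-1/2},\qquad a_j=\mu_jr_j.
$$
Then $a_j\le1$, $\sum_ja_j<4$ and $\sum_j\mu_jr_j^2\le2r$. We write $|\cdot|$ for the norm of $\mathbb R^q$ and $\|\cdot\|_2$ for that of $L^2(\mathbb R^q)$.

**The domain.** Let $\mathcal X$ be a $\sqrt\gamma$-net of the unit sphere in $\mathbb R^q$ that contains the standard basis, with $\log|\mathcal X|\le Cq\log(1/\gamma)$. Let $d=|\mathcal X|$, and let $\mathcal W$ be the probability simplex in $\mathbb R^{\mathcal X}$.

For $b\in\mathbb R^q$, let $\psi_b(y)=(2\pi)^{-q/4}e^{-|y-b|^2/4}$, so that $\langle\psi_b,\psi_{b'}\rangle=e^{-|b-b'|^2/8}$. Define
$$
u_j=u_j(w)=\sum_{x\in\mathcal X}w_x\psi_{r_jx},\qquad \|w\|^2=\sum_{j=0}^Ja_j\|u_j(w)\|_2^2.
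$$
Gaussians with distinct centers are linearly independent, so each map $u_j$ is injective and $\|\cdot\|$ is a Euclidean norm. We identify this space isometrically with $\mathbb R^d$. Assumption 1 holds with $R=2$.

On $\mathcal W$ we have $\|u_j\|_2^2=\sum_{x,x'}w_xw_{x'}e^{-4^j|x-x'|^2/8}$. Therefore
$$
d^{-1/2}\le\|u_j\|_2\le1,\qquad \|u_0\|_2\ge e^{-1/4},\qquad \|u_j\|_2\ge\|u_{j-1}\|_2^4, \tag{9}
$$
where the last inequality is Jensen's.

**The quadratic forms.** Let $u$ be a finite linear combination of the Gaussians above. We use the shifted harmonic oscillator form
$$
Q_b(u)=\int|2\nabla u+(y-b)u|^2dy=Q_0(u)-2\int\langle b,y\rangle u^2dy+|b|^2\|u\|_2^2. \tag{10}
$$
It satisfies $Q_b(\psi_{b'})=|b-b'|^2$. Writing $u=g\psi_b$, we have $Q_b(u)=4\,\mathrm E_{N(b,I)}|\nabla g|^2$. The Gaussian Poincaré inequality $\mathrm{Var}(g)\le\mathrm E|\nabla g|^2$ gives
$$
Q_b(u)\ge4\big(\|u\|_2^2-\langle u,\psi_b\rangle^2\big). \tag{11}
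$$

**The term that rewards concentration.** Define
$$
P(w)=\frac1\tau\log\sum_{j=0}^J\exp\big(\tau\mu_j(1-\|u_j\|_2)\big),
$$
and let $p_j(w)$ be the $j$-th summand divided by the whole sum. We choose $\tau$ so large that, everywhere on $\mathcal W$,
$$
0\le P-\max_j\mu_j(1-\|u_j\|_2)\le\gamma,\qquad p_j\le256^3\|u_j\|_2^3. \tag{12}
$$
The second inequality needs justification only when $\|u_j\|_2<1/256$. In that case (9) gives $j\ge1$ and $\|u_{j-1}\|_2\le1/4$. Hence
$$
\mu_{j-1}(1-\|u_{j-1}\|_2)\ge\tfrac34\sqrt2\,\mu_j\ge1.06\,\mu_j.
$$
It follows that $p_j\le e^{-0.06\tau/r}$, which is at most $d^{-3/2}\le\|u_j\|_2^3$ for large $\tau$.

**Lemma 4.** *For each $j$, let $T_j$ be a positive definite quadratic form on the range of $u_j$. Suppose $T_j(u)\ge\|u\|_2^2-\langle u,\chi_j\rangle^2$ for some unit vector $\chi_j\in L^2$. Then*
$$
c_1P(w)+\sum_j\mu_j\frac{T_j(u_j)}{2-\|u_j\|_2^2}
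$$
*is strictly convex on $\mathcal W$.*

**The random function.** Let $\mathcal Y$ be a $(\gamma^2/4)$-net of the ball $\{|y|\le3\sqrt q\}$, contained in that ball, with $\log|\mathcal Y|\le Cq\log(1/\gamma)$. For $y$ in the ball, let $\bar y\in\mathcal Y$ be a nearest point, with ties broken in a fixed order.

Draw $z\sim N(0,I/q)$. Inside the ball, let $V_z(y)$ be $\langle z,\bar y\rangle$ clipped to $[-K,K]$. Outside it, let $V_z(y)=0$. Define
$$
\Lambda(w)=c_1P(w)+\sum_j\mu_j\frac{Q_0(u_j)+sr_j^2\|u_j\|_2^2}{2-\|u_j\|_2^2},\qquad
g_z(w)=-2\sum_ja_j\frac{\int V_zu_j^2}{2-\|u_j\|_2^2},
$$
$$
f_z(w)=C_2+\frac1K\left(\frac{\Lambda(w)}{\sqrt n}+g_z(w)\right).
$$

On the unit ball of $L^2$, the map $u\mapsto\int V_zu^2/(2-\|u\|_2^2)$ and its first two derivatives are bounded by $CK$. By the definition of $\|w\|$ and $\sum_ja_j<4$, the same is true of $g_z$ on $\mathcal W$. The function $\Lambda$ is smooth near $\mathcal W$ and does not depend on $n$. So for large $n$, $\Lambda/\sqrt n$ and its first two derivatives are bounded by $1$.

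A universal $C_2$ therefore ensures $f_z\ge1$, and Assumptions 2 and 3 hold with universal $L$ and $B$. By symmetry $\mathrm Eg_z=0$. Thus $F=C_2+\Lambda/(K\sqrt n)$, which is convex by (11) and Lemma 4.

**The empirical functions.** For $t\in\{m,n\}$, let $h_t=\frac{\sqrt n}t\sum_{i\le t}z_i$ and $\widehat V_t=\frac{\sqrt n}t\sum_{i\le t}V_{z_i}$. Then
$$
\Lambda_t:=K\sqrt n\,(\widehat F_t-C_2)=c_1P+\sum_j\mu_j\frac{T_{j,t}(u_j)}{2-\|u_j\|_2^2},
$$
where
$$
T_{j,t}(u)=Q_0(u)+sr_j^2\|u\|_2^2-2r_j\int\widehat V_tu^2.
$$

**Lemma 5.** *For all sufficiently large $n$, the following holds with probability at least $0.9$. For $t\in\{m,n\}$, we have $1-\gamma\le|h_t|^2\le1+2\gamma$, and for all $j$ and $u$,*
$$
\tfrac12Q_{r_jh_t}(u)+\tfrac\gamma2\|u\|_2^2\le T_{j,t}(u)\le\tfrac32Q_{r_jh_t}(u)+5\gamma r_j^2\|u\|_2^2.
$$

We work on this event. By (11) and Lemma 4, both $\widehat F_m$ and $\widehat F_n$ are strictly convex.

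**The excess risk.** Choose $x\in\mathcal X$ with $|x-h_n|\le2\sqrt\gamma$. At the corresponding vertex of $\mathcal W$, we have $\|u_j\|_2=1$, $P\le\gamma$ and $T_{j,n}(u_j)\le11\gamma r_j^2$. Hence
$$
\Lambda_n(\widehat w)\le c_1\gamma+22\gamma r\le23\gamma r.
$$
All terms of $\Lambda_n$ are nonnegative, and $\mu_J=1/r$. By (12),
$$
1-\|u_J(\widehat w)\|_2\le23\gamma r^2/c_1\le1/2.
$$
The term $j=J$ of $\Lambda$ now gives $\Lambda(\widehat w)\ge r/8$.

On the other hand, let $w^\circ$ be uniform on the $q$ standard basis vectors. Then $\|u_j(w^\circ)\|_2^2\le1/q+e^{-r_j^2/4}$. On $\mathcal W$ we also have $Q_0(u_j)\le r_j^2\|u_j\|_2^2$, because
$$
|2\nabla u_j+yu_j|=\Big|\sum_xw_xr_jx\,\psi_{r_jx}\Big|\le r_ju_j.
$$
Therefore
$$
\Lambda(w^\circ)\le1+3\sum_jr_j\big(1/q+e^{-r_j^2/4}\big)\le C.
$$
Since $r\ge c/\sqrt\gamma$, for small $\gamma$ we conclude that
$$
F(\widehat w)-F_*\ge\frac{r/8-C}{K\sqrt n}\ge\frac{c}{\sqrt{\gamma n\log(1/\gamma)}}.\qquad∎
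$$

## Appendix B. Proof of Lemma 4

Fix a point of $\mathcal W$ and a nonzero direction, and let primes denote derivatives in that direction. Fix $j$, and write
$$
u=u_j,\qquad v=u_j'\ne0,\qquad T=T_j,\qquad \omega=2-\|u\|_2^2\in[1,2],\qquad A_j=T(u)/\omega.
$$
Put $\tilde v=v+2\langle u,v\rangle u/\omega$, so that $\|\tilde v\|_2\le3\|v\|_2$. Direct differentiation gives
$$
A_j''=\frac2\omega T(\tilde v)+\frac{2\|v\|_2^2}{\omega^2}T(u)\ge T(\tilde v)+\frac12\|v\|_2^2\,T(u)>0.
$$
We also have
$$
(\|u\|_2)''=\frac{\|u\wedge v\|^2}{\|u\|_2^3},\qquad \|u\wedge v\|^2=\|u\|_2^2\|v\|_2^2-\langle u,v\rangle^2.
$$
Split each vector into its parts parallel and perpendicular to $\chi_j$. Then
$$
u\wedge v=u\wedge\tilde v=u_\perp\wedge\tilde v+u_\parallel\wedge\tilde v_\perp.
$$
By the hypothesis on $T$,
$$
\|u\wedge v\|^2\le18\|v\|_2^2\|u_\perp\|_2^2+2\|\tilde v_\perp\|_2^2\le18\|v\|_2^2\,T(u)+2T(\tilde v)\le36A_j''.
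$$
Convexity of the log-sum-exp function and (12) now imply
$$
P''\ge-\sum_jp_j\mu_j(\|u_j\|_2)''\ge-36\cdot256^3\sum_j\mu_jA_j''.
$$
By the choice of $c_1$, the second derivative of the function in the lemma is at least $\frac12\sum_j\mu_jA_j''>0$. ∎

## Appendix C. Proof of Lemma 5

The variable $|h_t|^2$ is distributed as $(n/t)\chi_q^2/q$. Here $1\le n/t\le1/(1-\gamma)$, and $\chi_q^2/q$ has standard deviation at most $\sqrt2\,\gamma^{3/2}$. By Chebyshev's inequality, the stated bounds on $|h_t|^2$ hold for both values of $t$ with probability at least $0.95$.

For $\bar y\in\mathcal Y$, the variable $\langle z,\bar y\rangle$ is a centered Gaussian of variance at most $9$. Its clipping error has mean zero and variance at most $36e^{-K^2/18}\le36\gamma^{12}$. A centered Gaussian vector with the same covariance as these errors has expected maximum norm at most $C\gamma^6\sqrt{\log(2|\mathcal Y|)}\le C\gamma^4$.

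The set $\mathcal Y$ does not depend on $n$, so the multivariate central limit theorem applies. For large $n$, with probability at least $0.95$, the sums of the clipping errors scaled by $\sqrt n/t$ are at most $\gamma^2/2$ in absolute value, for all $\bar y$ and both $t$. Since $|h_t|\le2$, the function $e_t(y)=\widehat V_t(y)-\langle h_t,y\rangle$ then satisfies
$$
|e_t(y)|\le\gamma^2+2|y|\,\mathbf 1\{|y|>3\sqrt q\}. \tag{13}
$$

Fix $j$ and $t$, and put $b=r_jh_t$. Write $y=b+\xi$ with $\xi\sim N(0,I)$. For small $\gamma$, the event $|y|>3\sqrt q$ implies both $|\xi|^2>4q$ and $4r|y|\le|\xi|^2/20$. Hence
$$
\mathrm E\Big[e^{4r|y|}\mathbf 1\{|y|>3\sqrt q\}\Big]\le e^{-4q/5}\,\mathrm Ee^{|\xi|^2/4}=e^{-4q/5}2^{q/2}\le e^{-q/3}.
$$
By (13),
$$
\log\mathrm E_{N(b,I)}e^{2r_j|e_t|}\le2r\gamma^2+e^{-q/3}\le\gamma/2.
$$

We now use the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(g^2)\le2\mathrm E|\nabla g|^2$ (Gross, 1975) and the entropy inequality $\mathrm E[Vg^2]\le\mathrm{Ent}(g^2)+\mathrm E[g^2]\log\mathrm Ee^V$. Applied under $N(b,I)$, with $g=u/\psi_b$ and $V=2r_j|e_t|$, they give
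$$
2r_j\int|e_t|u^2\le\tfrac12Q_b(u)+\tfrac\gamma2\|u\|_2^2.
$$
Finally, (10) shows that
$$
T_{j,t}(u)=Q_b(u)+(s-|h_t|^2)r_j^2\|u\|_2^2-2r_j\int e_tu^2.
$$
Since $\gamma\le s-|h_t|^2\le4\gamma$ and $r_j\ge1$, both inequalities of the lemma follow. ∎
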